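# Linearly Realizable Regrets Imply Small Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression CFR replaces the buckets of a game abstraction with a regressor, and its guarantee requires that regressor to predict the regrets accurately. We ask which games admit an accurate *linear* regressor. When a player has few plans to choose from, only games that already have a small abstraction do.

Suppose $d$ features predict the regrets of a two-way decision against every opponent, with error at most $\delta^{5/2}$ up to logarithmic factors. We prove that $\tilde O(d/\delta)$ fixed buckets then lose at most $\delta$ against every opponent. Discretizing the features would give exponentially many. For a constant number $N$ of plans, error $\delta^{7/2}$ gives $\tilde O(d/\delta^4)^{N-1}$ buckets. The exponents $5/2$ and $N-1$ are optimal. The result extends to kernel regression and to shallow trees that are refit on every iteration. With many plans, features can be exponentially more compact than buckets.

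## Introduction

Large imperfect-information games are traditionally made tractable by abstraction: a player's private states are sorted into buckets, and all states in a bucket are played alike. Waugh et al. (2015) proposed Regression CFR (RCFR), which instead fits a regressor to the regrets of counterfactual regret minimization (Zinkevich et al. 2008). They observed that abstraction is the special case of indicator features. They also suggested that linear and kernel regression give a more flexible, "soft" kind of abstraction.

Later work has refined the bounds that turn regression error into exploitability (Morrill 2016; Brown et al. 2019; D'Orazio et al. 2020). A separate line bounds the loss of an abstraction whose merged states are known to be similar (Lanctot et al. 2012; Kroer and Sandholm 2016). Neither says when an accurate regressor exists, or how much smaller than an abstraction it can be.

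One would expect the saving to be exponential. Imitating $d$ features with buckets seems to require a grid on $\mathbb R^d$, and we know of no better general bound. Regrets, however, are special targets. A regret compares an action with what the learner achieved, and a good learner achieves the maximum. Every decision boundary therefore leaves a kink in the regrets, and a linear space has room for few kinks.

In this paper, we show that this obstruction survives approximation, in any dimension and under any distribution of private states. The result is a converse to the observation of Waugh et al.: accurate features yield an abstraction of comparable size. We then give three constructions that mark the limits of this converse.

## Realizable Regrets

Chance deals the player one of finitely many **types** $i$, with probability $\mu_i>0$. The player then follows one of $N\ge2$ pure **plans**. Let $Y$ be any convex set of opponent strategies, written as mixed strategies or in sequence form. The expected payoff of plan $a$ for type $i$ is an affine function $u_{ia}:Y\to[0,1]$. The **limit regret** against $y$ is

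$$r_{ia}(y)=u_{ia}(y)-\max_b u_{ib}(y).$$

A linear regressor with $d$ features produces estimates in a space $V$, of dimension at most $d$, of functions on type/plan pairs. We measure its error by $\|f\|^2=\sum_i\mu_i\sum_a f_{ia}^2$.

**Definition 1.** *$V$ **$\epsilon$-realizes** the regrets if $r(y)$ is within distance $\epsilon$ of $V$ for every $y\in Y$.*

There is no bound on the features or their weights. The next lemma ties this definition to the regrets seen during learning.

**Lemma 1.** *Let a learner face a fixed $y$. Let $\bar R^t_{ia}$ be its average regret for plan $a$ given type $i$, and let $\rho^t_i=\max_a\bar R^t_{ia}$. Then $\bar R^t_{ia}=r_{ia}(y)+\rho_i^t$ and $\rho^t_i\ge0$. If each type runs regret-matching on estimates that are always within $\epsilon$ of $\bar R^t$ in every entry, then $\limsup_t\rho_i^t\le(N+1)\epsilon$.*

Proofs not given in the text are in the appendix. By the first claim, the average regrets of every no-regret learner converge to $r(y)$. By the second, if linear regression regret-matching has error $\epsilon$ against each $y\in Y$, then its features $(N+2)\sqrt N\epsilon$-realize the regrets.

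The model allows plans made of several decisions. The regret of a plan is the sum of the counterfactual regrets of the actions it takes. Summing is linear, so $d$ features for counterfactual regrets give $d$ features for plan regrets. The error grows by a factor depending only on $N$.

The model also describes a late layer of a larger game. In no-limit poker, for example, fix a betting sequence that ends with an all-in bet. The types are the card combinations seen by the responding player, and the two plans are fold and call.

## Abstraction

An **abstraction** partitions the types into **buckets**. Its **loss** is the most that a best response gives up by using one plan per bucket:

$$\sup_{y\in Y}\ \sum_{\text{buckets }Z}\ \min_a\sum_{i\in Z}\mu_i\,|r_{ia}(y)|.$$

The same partition must serve against all opponents. If its loss is $\delta$, then CFR in the abstraction has limiting average regret at most $\delta$ against any sequence of opponents from $Y$. If both players' abstractions have loss $\delta$ against all strategies, then every equilibrium of the abstract game is a $\delta$-Nash equilibrium of the full game.

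## From Features to Buckets

The exact case shows why features should yield buckets.

**Theorem 1.** *If $N=2$ and $d$ features $0$-realize the regrets, then some abstraction with at most $2d+2$ buckets has loss zero.*

*Proof.* Let $f_i=u_{i1}-u_{i2}$. The functions $(f_i)_+=-r_{i2}$ on $Y$ span a space of dimension at most $d$. If $f_i$ takes both signs, then $(f_i)_+$ has a kink along a hyperplane that meets the relative interior of $Y$. Functions with distinct hyperplanes are linearly independent: near a point lying on just one hyperplane, just one of the functions fails to be affine. So there are at most $d$ hyperplanes. Use one bucket for each hyperplane and orientation, and two more for the types whose $f_i$ does not change sign. ∎

This argument says nothing when $\epsilon>0$, since each type may then have its own hyperplane. Our main result covers that case.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Suppose $d\ge1$ features $\epsilon$-realize the regrets. Let $0<\delta<1$ and $\Lambda=N\ln(Cd/\delta)$.*

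1. *If $N=2$ and $\epsilon\le\delta^{5/2}/\Lambda^C$, then some abstraction with at most $\Lambda^Cd/\delta$ buckets has loss at most $\delta$.*
2. *For any $N$, if $\epsilon\le\delta^{7/2}/\Lambda^C$, then some abstraction with at most $(\Lambda^Cd/\delta^4)^{N-1}$ buckets has loss at most $\delta$.*

Neither bound depends on the number of types or on the dimension of $Y$. Read in reverse, the first bound says that a two-way decision needing $k$ buckets for loss $\delta$ needs $\tilde\Omega(\delta k)$ features for an accurate fit, however the features are chosen.

The proof moves the opponent along a random line. Each type changes its best plan at some point on the line, and that point appears as a phase in the Fourier transform of its regrets. Types with different decision boundaries have nearly uncorrelated phases. A $d$-dimensional space can follow all of these phases only if about a $1/d$ fraction of the types involved nearly share a boundary. Once $N-1$ payoff differences of a type are matched in this way, its best response is approximately determined. Reweighting the opponents then produces a single partition that works against all of them.

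### Relationship to Other Regressors

Theorem 2 applies whenever the possible estimates lie near a low-dimensional space, even if the fitting procedure is nonlinear.

**Corollary 1.** *Let $N=2$. Suppose each $r(y)$ is within $\epsilon$ of a function from one of the classes below, where $\epsilon\le\delta^{5/2}$ divided by a suitable polylogarithm of the class parameters and $1/\delta$. Then some abstraction of the stated size has loss at most $\delta$.*

1. *Functions of norm at most $B\ge1$ for a kernel with diagonal at most one: $\tilde O(B^2/\delta^6)$ buckets.*
2. *Sums of depth-$D$ regression trees over $n$ binary tests: $\tilde O((n+1)^D/\delta)$ buckets.*

*Proof.* The kernel's integral operator has trace at most $2$. So its top $d$ eigenfunctions approximate every function of norm $B$ to within $B\sqrt{2/d}$, and we may take $d=\tilde O(B^2/\delta^5)$. Every depth-$D$ tree lies in the span of the products of at most $D$ tests, and there are at most $(n+1)^D$ of these. ∎

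In the second case the tree may change with the opponent and the iteration, as it does in RCFR. The common refinement of these trees can have $2^n$ cells. Yet for constant depth, one fixed abstraction of polynomial size suffices.

### Relationship to Earlier Lower Bounds

When $N=2$, each limit regret is a rectified linear unit, up to sign. Yehudai and Shamir (2019) and Kamath, Montasser, and Srebro (2020) showed that approximating all such units under Gaussian inputs can take exponentially many features. These are the closest results we know. Their arguments use near-orthogonality under that particular distribution. Theorem 2 holds for every distribution and every convex family of units, and shows that a small feature space forces the inputs to cluster. In reinforcement learning, Lee and Oh (2024) give a related lower bound on the dimension of exactly linear transition models.

Our proof borrows the spectral argument behind the Gaussian bounds. It also uses the idea of random Fourier features (Rahimi and Recht 2007), heavy-tailed weights for detecting $\ell_1$ distance (Indyk 2006), and the reweighting method for geometric partitions (Chazelle and Welzl 1989).

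## Separations

First, the power of $d$ in Theorem 2 is optimal for every $N$, even at constant loss.

**Theorem 3.** *For all $N,m\ge2$ there is a game whose regrets are $0$-realized by $2(N-1)m$ features, and in which loss $1/(16(N-1))$ requires at least $m^{N-1}/2$ buckets.*

Second, the accuracy required for two plans is optimal up to logarithmic factors.

**Theorem 4.** *For all small $\delta$ there is a game with $N=2$ whose regrets are $O(\delta^{5/2}\log^{3/2}(1/\delta))$-realized by $\exp(O(\log^2(1/\delta)))$ features, and in which loss $\delta$ requires $\exp(\Omega(1/\delta))$ buckets.*

Here $\Lambda=O(\log^2(1/\delta))$. So a polylogarithmic change in $\epsilon$ moves the required number of buckets from nearly linear in $d/\delta$ to superpolynomial.

Third, the number of plans cannot be replaced by the number of actions or decisions.

**Theorem 5.** *For every $m$ there is a game in which the player makes two binary decisions separated by a chance event, the regrets are $0$-realized by $m+1$ features, and loss below $1/(16m)$ requires at least $e^{m/8}/2$ buckets.*

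## Future Work

Theorem 2 is an existence result. Its proof reweights exponentially many opponents, and we do not know whether the buckets can be found efficiently. We also have not shown that the exponent $7/2$, or the powers of $\delta$ in the bucket counts, are optimal.

Our hypothesis is accuracy for the regrets against a convex set of opponents. A regressor that is accurate along just one self-play trajectory need not satisfy it. Nor must a regressor that is accurate only up to a constant per type, which is all that a softmax policy needs (D'Orazio et al. 2020). It would be interesting to know what structure these weaker requirements force.

# Appendix

## Proof of Lemma 1

Fix a type. Its average regret for $a$ is $u_{ia}(y)$ minus its average payoff, which gives the first claim.

For the second, write $\rho=\rho_i^t$ and suppose $\rho>\epsilon$. A best plan has estimate at least $\rho-\epsilon$, and no estimate exceeds $\rho+\epsilon$. So a best plan is played with probability at least $(\rho-\epsilon)/(N(\rho+\epsilon))$. Every plan that is played has a positive estimate, and hence $|r_{ia}(y)|<\rho+\epsilon$. The regret of the next step is therefore at most $\rho+\epsilon-(\rho-\epsilon)/N$, and

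$$\rho_i^{t+1}\le\rho-\frac{\rho-(N+1)\epsilon}{N(t+1)}.$$

In every case $\rho_i^{t+1}\le\rho+1/(t+1)$. The claim follows because $\sum_t1/t$ diverges. ∎

## Proof of Theorem 2

It suffices to obtain loss $8\delta$, since we can then rescale $\delta$ and enlarge $C$. Let $p=5$ if $N=2$, and $p=7$ otherwise.

Write $x\lesssim x'$ if $x\le\Lambda^cx'$ for an absolute constant $c$ that does not depend on $C$. Both $N$ and $\ln(d/\delta)$ are at most $\Lambda$. By taking $C$ large, we may assume that $\Lambda$ exceeds any given absolute constant.

Define

$$K=\{\lambda\,(u_{ia}(y)-u_{i1}(y))_{i,a}:\ y\in Y,\ 0\le\lambda\le1\},\qquad h_i(z)=\max_az_{ia}.$$

The set $K$ is convex and contains $0$, and $|z_{ia}-z_{ib}|\le1$ on $K$. Plan $a$ is *optimal* for $i$ at $z$ if $z_{ia}=h_i(z)$, and its *loss* is $h_i(z)-z_{ia}$.

Let $W=\{(f_{i1})_i:f\in V\}$. When $\lambda=1$ we have $h_i(z)=-r_{i1}(y)$. By homogeneity,

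$$\operatorname{dist}_{L^2(\mu)}(h(sz),W)\le s\epsilon\qquad(z\in K,\ s\ge0).\tag{1}$$

### A random opponent

Fix a finitely supported distribution $\nu$ on $K$ and a number $\gamma\in[\delta/(3N),1]$. For a function $f$ on $K$, write $|f|_\nu=\mathbb E_\nu|f|$. Put

$$m=\lceil\Lambda^2/\gamma\rceil,\qquad H=\sum_{l=1}^m\frac1l\lesssim1,\qquad\zeta=\exp(1/2-\Lambda^2/4).$$

Draw $z^1,\dots,z^m$ from $\nu$ and $U_1,\dots,U_m$ uniformly from $[0,1]$, all independently. Let

$$w=\sum_{l=1}^m\frac{U_l}{lH}\,z^l\in K.$$

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. For a positive integer $\Omega$, the Fejér weights are $c_\omega=(\Omega-|\omega|)/\Omega^2$ for integers $|\omega|<\Omega$. They are at most $1/\Omega$ and sum to one. Moreover,

$$D_\Omega(x):=\sum_\omega c_\omega e(\omega x)=\Big(\frac{\sin\pi\Omega x}{\Omega\sin\pi x}\Big)^2\ge0,\qquad D_\Omega(0)=1.$$

**Lemma 2.** *There is a $\tau\gtrsim\gamma$ such that every linear $f$ with $|f|\le2$ on $K$ and $|f|_\nu\ge\gamma$ satisfies:*

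*(a) $|\mathbb E\,e(xf(w))|\le\zeta$ whenever $|x|\ge mH/2$;*

*(b) $\Pr(|f(w)|\le\tau)\le1/N^2$.*

*Proof.* We have $|\mathbb E\,e(\theta U_l)|\le1/2$ when $|\theta|\ge1$. So the $l$-th independent factor of $\mathbb E\,e(xf(w))$ has modulus at most $1-\frac12\nu(|f|\ge2l/m)$. Also,

$$\sum_{l\le m}\nu(|f|\ge2l/m)=\mathbb E_\nu\lfloor m|f|/2\rfloor\ge m\gamma/2-1.$$

The product is therefore at most $\exp(1/2-m\gamma/4)\le\zeta$, proving (a).

For (b), let $M=\lceil12N^2mH\rceil$ and $\tau=1/(2M)$. On $[-\tau,\tau]$ we have $D_M\ge4/\pi^2>1/3$. At most $mH+1$ integer frequencies are not covered by (a). So the probability is at most

$$3\,\mathbb E D_M(f(w))\le3\big((mH+1)/M+\zeta\big)\le1/N^2.\qquad∎$$

### Many types share a boundary

**Lemma 3.** *There is an absolute constant $C_1$ such that the following holds. Let $S$ be a nonempty set of types with $\mu(S)\gamma^p\ge\Lambda^{C_1}\epsilon^2$. Suppose that the plans of each $i\in S$ are partitioned into blocks such that*

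*(i) $\mathbb E_\nu[h_i(z)-\max_{a\in X}z_{ia}]>\gamma$ for every block $X$, and*

*(ii) $|z_{ia}-z_{ib}|_\nu>\gamma$ whenever $a$ and $b$ lie in different blocks.*

*Then there are plans $a,b$, a set $Z\subseteq S$ and a type $j$ with the following properties, where $f_i(z)=z_{ia}-z_{ib}$.*

- *For each $i\in Z$, the plans $a$ and $b$ lie in different blocks, and $|f_i-tf_j|_\nu\le2\gamma$ for some $t\in[1/2,2]$.*
- *$\mu(Z)\gtrsim\gamma^3\mu(S)/d$. If $N=2$, then $\mu(Z)\gtrsim\gamma\mu(S)/d$.*

*Proof.* **Step 1: choosing a direction.** Fix $i\in S$. By (ii) and Lemma 2(b), with probability at least $1/2$ all differences $|w_{ia}-w_{ib}|$ across blocks exceed $\tau$. So there is a block $X_i$ such that, with probability at least $1/(2N)$, this holds and $X_i$ contains a plan that is optimal at $w$. Call this event $E_i$.

Let $\Delta_i(z)=h_i(z)-\max_{a\in X_i}z_{ia}\in[0,1]$. By (i), some $v\in K$ has $\sum_{i\in S}\mu_i\Delta_i(v)>\gamma\mu(S)$. Terms with $\Delta_i(v)<\gamma/2$ contribute at most half of this sum. Splitting the others into dyadic ranges gives an $\eta\in[\gamma/2,1]$ for which

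$$A_0=\{i\in S:\Delta_i(v)\ge\eta\}\quad\text{satisfies}\quad\eta\,\mu(A_0)\gtrsim\gamma\mu(S).$$

**Step 2: locating a kink.** Let $i\in A_0$ and suppose $E_i$ holds. Along the ray $w+sv$, a plan in $X_i$ is optimal at $s=0$. A plan outside $X_i$ is optimal at $s=1/\eta$, because the entries $w_{ia}$ differ by at most one.

So at some $s\le1/\eta$, two plans $a,b$ from different blocks are both optimal. With $f_i(z)=z_{ia}-z_{ib}$, we have $s|f_i(v)|=|f_i(w)|\in[\tau,1]$. Order the pair so that $f_i(v)>0$. Then $s\in[\tau,1/\eta]$ and $f_i(v)\in[\tau\eta,1]$.

Label this outcome $(a,b,\sigma,\rho)$, where $\sigma$ and $\rho$ are the powers of two with $s\in[\sigma,2\sigma)$ and $f_i(v)\in[\rho,2\rho)$. There are $\lesssim1$ labels. By two pigeonhole steps, there are a single label and a set $A\subseteq A_0$ with $\mu(A)\gtrsim\mu(A_0)$ such that each $i\in A$ receives that label with probability at least some $q_0\gtrsim1$.

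Fix this label and put $J=\sigma\rho$. Then

$$\gamma\lesssim\tau/4\le J\le1,\qquad\mu(A)\gtrsim\gamma\mu(S),\qquad\eta^2\mu(A)\gtrsim\gamma^2\mu(S).\tag{2}$$

From now on, work in $\mathbb C^A$ with the inner product weighted by $\bar\mu_i=\mu_i/\mu(A)$. Let $P$ be the orthogonal projection onto the complex span of $W$ restricted to $A$, and let $Q=I-P$.

For $\alpha\in[0,1]$, put $g_i(\alpha)=h_i(w+3\sigma\alpha v)$. Since $1+3\sigma\le4/\eta$, (1) and (2) give

$$\|Qg(\alpha)\|\le\epsilon':=\frac{4\epsilon}{\eta\sqrt{\mu(A)}}\lesssim\Lambda^{-C_1/2}\gamma^{p/2-1}.\tag{3}$$

Each $g_i$ is convex and piecewise linear. Thus $\kappa_i=\sin^2(\pi\alpha)\,g_i''$ is a nonnegative measure on its kinks. Plans $a$ and $b$ tie at the real number

$$\alpha_i=-\frac{t_if_i(w)}{3J},\qquad\text{where }t_i=\frac{\rho}{f_i(v)}\in(1/2,1].$$

When $i$ receives the label, $\alpha_i\in[1/3,2/3]$ and the slope of $g_i$ jumps there by at least $3J$. Hence

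$$\mathbb E\,\kappa_i(\{\alpha_i\})\ge q:=2Jq_0\gtrsim J.\tag{4}$$

The total mass of $\kappa_i$ is at most $B$, where $B=6J$ if $N=2$ and $B=4$ otherwise. For $N=2$, the only possible jump is $3\sigma f_i(v)<6J$. In general, a jump of size $x$ at $\alpha$ lowers the intercept of the active linear piece by $\alpha x$. The intercepts are entries $w_{ia}$, so these drops total at most one. The bound follows from $\sin^2(\pi\alpha)\le\pi\alpha$.

**Step 3: the Fourier transform.** Let $\Omega=\lceil4B(3JmH+1)/q\rceil$. By (2) and (4), $\Omega\lesssim B/\gamma$. Define

$$F_i(\omega)=\int e(\omega\alpha)\,\kappa_i(d\alpha),\qquad\psi_i(\omega)=e(\omega\alpha_i).$$

Then $\|F(\omega)\|\le B$ and $\|\psi(\omega)\|=1$. Since $D_\Omega\ge0$, the other kinks cannot cancel the one at $\alpha_i$:

$$\sum_\omega c_\omega F_i(\omega)\overline{\psi_i(\omega)}=\int D_\Omega(\alpha-\alpha_i)\,\kappa_i(d\alpha)\ge\kappa_i(\{\alpha_i\}).$$

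Average over $i$ and $w$, and use $\langle F,\psi\rangle=\langle QF,\psi\rangle+\langle F,P\psi\rangle$. This gives

$$q\le\mathbb E\sum_\omega c_\omega\|QF(\omega)\|+B\sum_\omega c_\omega\,\mathbb E\|P\psi(\omega)\|.\tag{5}$$

To bound the first term, let $G(\omega)=\int_0^1e(\omega\alpha)Qg(\alpha)\,d\alpha$. Parseval's identity and (3) give $\sum_\omega\|G(\omega)\|^2\le\epsilon'^2$. The function $\sin^2(\pi\alpha)=\frac12-\frac14e(\alpha)-\frac14e(-\alpha)$ vanishes, with its derivative, at $0$ and $1$. Integrating by parts twice,

$$QF(\omega)=-4\pi^2\Big[\tfrac12\omega^2G(\omega)-\tfrac14(\omega+1)^2G(\omega+1)-\tfrac14(\omega-1)^2G(\omega-1)\Big].$$

So $\sum_{|\omega|<\Omega}\|QF(\omega)\|^2\le16\pi^4\Omega^4\epsilon'^2$. By Cauchy–Schwarz, the first term of (5) is at most

$$4\pi^2\Omega^{3/2}\epsilon'\lesssim\Lambda^{-C_1/2}B^{3/2}\gamma^{(p-5)/2}\lesssim\Lambda^{-C_1/2}q.$$

The last step uses $B=6J\le6$ when $N=2$, and $\gamma\lesssim J$ otherwise. The hidden exponents do not depend on $C_1$, so we can choose $C_1$ to make this term at most $q/4$.

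**Step 4: finding the cluster.** For $j\in A$, let

$$Z_j=\{i\in A:|t_if_i-t_jf_j|_\nu<\gamma\},\qquad\beta=\max_j\bar\mu(Z_j).$$

Frequencies with $|\omega|<3JmH/2$ contribute at most $B(3JmH+1)/\Omega\le q/4$ to the second term of (5). At any other frequency, Lemma 2(a) gives $|\mathbb E\psi_i\overline{\psi_j}|\le\zeta$ for $i\notin Z_j$. Every unit vector $x$ then satisfies

$$\mathbb E|\langle\psi,x\rangle|^2\le\sum_{i,j}\bar\mu_i\bar\mu_j\frac{|x_i|^2+|x_j|^2}{2}\,|\mathbb E\psi_i\overline{\psi_j}|\le\beta+\zeta.$$

Summing over an orthonormal basis of the range of $P$ gives $\mathbb E\|P\psi\|^2\le d(\beta+\zeta)$. Thus (5) implies

$$\beta+\zeta\ge\frac{q^2}{4B^2d}.$$

The right side is $\gtrsim1/d$ when $N=2$, and $\gtrsim\gamma^2/d$ in general. In both cases it is at least $\exp(-O(\Lambda))$, and so at least $2\zeta$. The same lower bounds therefore hold for $\beta$.

Take $Z=Z_j$ for a maximizing $j$, and $t=t_j/t_i$. The bounds on $\mu(Z)=\beta\mu(A)$ follow from (2). ∎

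### One bucket

A *rule* is a map from $K$ to plans.

**Lemma 4.** *Assume the hypothesis of Theorem 2. For every set $S$ with $\mu(S)\ge\delta$ and every $\nu$, there are a set $Z\subseteq S$ with $\mu(Z)\ge\mu(S)/k_0$ and a single rule under which each $i\in Z$ has $\nu$-expected loss at most $\delta\mu(S)^{-1/5}$. Here $k_0=\Lambda^{O(1)}d/\delta$ if $N=2$, and $k_0=(\Lambda^{O(1)}d/\delta^4)^{N-1}$ in general.*

*Proof.* Take $\gamma=\delta\mu(S)^{-1/5}/(3N)$, so that the target loss is $3N\gamma$. Any $S'\subseteq S$ with $\mu(S')\ge\mu(S)/4$ has $\mu(S')\gamma^p\ge(\delta/3N)^p/4$. It therefore meets the mass condition of Lemma 3 when $C$ is large.

Suppose $N=2$, and use singleton blocks. If the types violating (i) carry half the mass of $S$, then a constant rule serves a quarter of it. Otherwise apply Lemma 3 to the remaining types, for which (i) implies (ii). Play $a$ when $f_j>0$ and $b$ otherwise. Type $i$ loses only when this rule disagrees with the sign of $f_i$, and it then loses $|f_i|\le|f_i-tf_j|$. Its expected loss is at most $2\gamma$.

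For general $N$, we grow a forest on the plans of each type in $S$, starting with no edges. Its components are the blocks. Call a type *settled* if it violates (i). While the unsettled types have mass above $\mu(S)/2$, perform one of the following rounds.

- Suppose at least half of the unsettled mass violates (ii). Select the unsettled types that violate it for the most common pair $(a,b)$, and put $\hat f=0$.
- Otherwise, apply Lemma 3 to the unsettled types that satisfy (ii). Round each $t$ to a multiple of $\gamma$. Select the types with the most common rounded value $\hat t$, and put $\hat f=\hat tf_j$.

Here "most common" refers to mass. In either case the selected types have mass $\gtrsim\gamma^4\mu(S)/d$, and each satisfies $|z_{ia}-z_{ib}-\hat f|_\nu\le3\gamma$. Add the edge $(a,b)$, labeled $\hat f$, to their forests.

Each new edge joins two blocks, so a type is selected at most $N-1$ times. The process therefore stops after $R\lesssim d/\delta^4$ rounds.

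Classify each settled type by the set of rounds in which it was selected, together with a block that violates (i). There are at most $N(R+1)^{N-1}$ classes. Let $Z$ be the heaviest. Its members share a labeled forest and a block $X$.

Assign scores to the plans in $X$ so that the difference along each edge equals its label $\hat f(z)$. This is possible because $X$ is a tree. Play the plan with the highest score. Its loss relative to the best plan in $X$ is at most the sum of the errors on the edges. So each member of $Z$ has expected loss at most $\gamma+3(N-1)\gamma\le3N\gamma$. ∎

### One partition for all opponents

The projections of the vectors $r(y)$ onto $V$ lie in a ball of radius $\sqrt N$. Choose $Y_0\subseteq Y$ maximal subject to having $\delta$-separated projections. Then $|Y_0|\le(3\sqrt N/\delta)^d$, and each $r(y)$ is within $\delta+2\epsilon\le3\delta$ of $r(y_0)$ for some $y_0\in Y_0$. The loss of a partition against $y$ is $1$-Lipschitz in $r(y)$. It is therefore enough to obtain loss $5\delta$ on $Y_0$, which we identify with its image in $K$.

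Let $\theta=\delta/(1+\ln|Y_0|)$, so that $1/\theta\lesssim d/\delta$. Give every type of mass above $\theta/2$ its own bucket, which costs no loss. Let $S$ denote the types not yet assigned, and let $L(y)$ be the total loss against $y$ of the buckets formed so far.

While $\mu(S)\ge\delta$, apply Lemma 4 with $\nu(y)\propto\exp(L(y)/\theta)$. If the resulting $Z$ has mass above $\theta$, remove types from it until its mass lies in $(\theta/2,\theta]$. Make $Z$ a bucket. Its loss $\ell(y)$ lies in $[0,\theta]$, and $\mathbb E_\nu\ell\le\delta\mu(Z)\mu(S)^{-1/5}$.

Since $\exp(x)\le1+2x$ on $[0,1]$, this step multiplies $\sum_{y\in Y_0}\exp(L(y)/\theta)$ by at most $\exp(2\mathbb E_\nu\ell/\theta)$. At termination,

$$\max_{y\in Y_0}L(y)\le\theta\ln|Y_0|+2\delta\sum_{\text{steps}}\mu(Z)\mu(S)^{-1/5}\le\delta+2\delta\int_0^1x^{-1/5}dx=3.5\,\delta.$$

One last bucket holds the remaining types and adds loss at most $\delta$.

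At most $2/\theta$ buckets have mass above $\theta/2$. Each other step shrinks $\mu(S)$ by a factor of at most $1-1/k_0$. So there are at most $2/\theta+k_0\ln(1/\delta)+2$ buckets, which proves both parts of Theorem 2. ∎

## Proof of Theorem 3

Types are uniform on $[m]^{N-1}$, written $(j_1,\dots,j_{N-1})$. The plans are $0,\dots,N-1$. The opponent picks $a\in[N-1]$ and $X\subseteq[m]$. Plan $0$ pays $1/2$, plan $a$ pays $\mathbf 1[j_a\in X]$, and all other plans pay $0$.

Let $x_{aj}$ be the probability that the opponent picks $a$ and a set containing $j$, minus $1/2$. For any type, at most one of the numbers $x_{aj_a}$ is positive. Its best payoff is thus $1/2+\sum_a(x_{aj_a})_+$. So $r(y)$ is a fixed linear function of the $2(N-1)m$ numbers $x_{aj}$ and $(x_{aj})_+$.

Now take an abstraction with loss $\delta$. Fix $a$ and draw $X$ uniformly. If a fraction $s$ of a bucket has $j_a\in X$, then the bucket loses $\min(s,1-s)/2\ge s(1-s)/2$ per unit mass. The expectation of $s(1-s)$ is a quarter of the probability that two independent members differ in $j_a$. That probability is at least the fraction of members whose $j_a$ differs from the bucket's mode.

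Hence the types that differ from their bucket's mode in coordinate $a$ have mass at most $8\delta$. If $\delta\le1/(16(N-1))$, then at least half of all types agree with the mode in every coordinate. Each bucket contains at most one such type. ∎

## Proof of Theorem 4

We use the following consequence of Hoeffding's inequality.

(∗) *Given $k$ binary strings of length $n$, a uniform string is within Hamming distance $n/4$ of one of them with probability at most $ke^{-n/8}$.*

Let $\xi=129\delta$, $m=\lceil1/\xi\rceil$ and $t=\lceil5\log_2(1/\xi)\rceil$. Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By uniform convergence (Vapnik and Chervonenkis 1971), there is a multiset $\mathcal G$ of $\mathrm{poly}(1/\xi)$ subsets of $[m]$ with the following property. Every linear inequality in the indicator vector holds in $\mathcal G$ with frequency within $\xi^5$ of its probability for a uniform subset.

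A type is a uniform triple $(G,\phi,b)$ with $G\in\mathcal G$, $\phi\in\{\pm1\}^m$ and $b\in\xi\mathbb Z\cap[-1/2,1/2]$. The opponent plays a distribution $y$ on $[m]$. The two plans pay $(1\pm g)/2$, where

$$g=-y(G^c)+\xi\sum_{j\in G}y_j(\phi_j+b).$$

The limit regrets are $g-g_+$ and $-g_+$.

**Features.** Let $W$ be spanned by the products of a function of $(G,b)$ with a monomial of degree at most $t$ in $\phi$. Take $V=W\times W$, which has dimension $\exp(O(\log^2(1/\xi)))$. Since $g\in W$, it suffices to approximate $g_+$ with mean squared error $O(\xi^5t^3)$.

First suppose $[m]$ contains $t$ disjoint sets, each of $y$-mass above $4\xi$. For a uniform $G$, each set independently has at least half its mass outside $G$ with probability at least $1/2$. So $y(G^c)\le2\xi$ holds for at most a $2^{-t}+\xi^5\le2\xi^5$ fraction of $\mathcal G$. For every other $G$ we have $g<0$. The zero function is then a good enough approximation.

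Otherwise, $T=\{j:y_j>4\xi\}$ has fewer than $t$ elements. Grouping the other coordinates greedily into sets of mass in $(4\xi,8\xi]$ shows that $y(T^c)\le8\xi t$. Let

$$g_0=g-\xi\sum_{j\in G\setminus T}y_j\phi_j.$$

Then $|g-g_0|\le8\xi^2t$, and $g_0$ depends on $\phi$ only through the coordinates in $T$. Hence $g\cdot\mathbf 1[g_0>0]\in W$.

This function differs from $g_+$ only when both $|g|$ and $|g_0|$ are at most $8\xi^2t$, and the difference is then $|g|$. That event forces $y(G)\ge1/2$, so $g_0$ has slope at least $\xi/2$ in $b$. Given $G$ and $\phi$, the event thus confines $b$ to an interval of length $32\xi t$, which has probability $O(\xi t)$. The mean squared error is $O(\xi^5t^3)$.

**Buckets.** The responses of a bucket to the $m$ pure opponents form a sign string. A type loses at least $\xi/2$ against each $j\in G$ at which this string differs from $\phi_j$. At least half of $\mathcal G$ has $|G|\ge m/4$.

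Suppose there are at most $e^{m/32}/2$ buckets. For each such $G$, (∗) shows that at least half of all $\phi$ differ from every bucket's string in at least $m/16$ coordinates of $G$. The loss averaged over the pure opponents is then at least $\frac12\cdot\frac12\cdot\frac1{16}\cdot\frac\xi2>\delta$. ∎

## Proof of Theorem 5

The type is a uniform $\phi\in\{0,1\}^m$, and the opponent secretly draws $j^*$ from a distribution $y$ on $[m]$. The player picks a side $s\in\{0,1\}$, sees a uniform $j\in[m]$, and then passes or bets. A bet with $\phi_j=s$ pays $\mathbf 1[j=j^*]$. Every other outcome pays $1/2$.

The payoff of each plan is $1/2$ plus a linear function of the numbers $y_j-1/2$. At most one of these numbers is positive, so the best payoff of every type is $1/2+\frac1m\sum_j(y_j-1/2)_+$. Hence $m+1$ features realize the regrets exactly.

Against a pure opponent $j^*$, choosing $s\ne\phi_{j^*}$ loses at least $1/(2m)$. The sides that a bucket chooses against the $m$ pure opponents form a binary string. With at most $e^{m/8}/2$ buckets, (∗) shows that at least half of the types differ from their bucket's string in at least $m/4$ places. The loss averaged over the pure opponents is then at least $1/(16m)$. ∎
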